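# The Capacity of Knowledge Leaders in Strongly Coupled Noisy Hopf Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adaptive networks of Wang and Slotine, followers learn a parameter from "knowledge leaders" through the coupling forces alone, and nothing limits their number. We ask how many followers can be taught when each node receives independent white noise of intensity $\sigma$. We answer for strongly coupled Hopf oscillators that adapt their growth rate $\mu$ with a gain $0<p<2$. On any connected undirected graph, with any number $\ell\ge1$ of leaders, the long-run answer is one. With a single follower the network stays within $O(\sigma)$ of the limit cycle in time-averaged mean square. With two or more, and any fixed $\sigma>0$, the long-run amplitude of every node, leaders included, tends to zero as the coupling grows. This collapse can be slow. For weak noise and in the strong coupling limit, the lifetime of the oscillation has a sharp threshold at $\ell\mu^2/(4\sigma^2)$ followers, where it drops from exponential to polynomial in $1/\sigma$. The threshold extends to strongly connected directed graphs.

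## I. INTRODUCTION

Coupled systems can exchange knowledge of their dynamics as well as agree on a trajectory. Wang and Slotine [1], [2] showed that nodes which adapt their parameters along the coupling forces can learn them from nodes holding the true values, the *knowledge leaders*. Their analysis allows any number of followers. Shim, Lee and Anderson [3] recently proved exponential convergence of the same law for leaderless scalar agents with contracting averaged dynamics. These results are deterministic. For noisy networks without adaptation, Tabareau, Slotine and Pham [4] showed that strong coupling protects the nodes from noise, and that the protection improves with network size.

This paper asks how many followers the leaders can teach when noise and adaptation are both present. To our knowledge the question is new. We study Hopf oscillators that adapt their growth rate with gain $0<p<2$, under sufficiently strong coupling. On an undirected graph with $N$ followers and $\ell$ leaders, the outcome is governed by the *load*

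$$\nu=\sigma^2(N-1)/\ell .$$

If $\nu=0$ the oscillation is sustained in the long run, and if $\nu>0$ it is lost. For weak noise, the loss takes an exponentially long time when $\nu$ is below $\mu^2/4$, and a time $O(1+N/\ell)$ when $\nu$ is above it. Neither threshold depends on the graph or on the positions of the leaders.

It is classical that disturbances can destabilize adaptive laws [5] and that colored noise biases estimates [6]. It is also known that sufficiently many damped nodes can stop a population of oscillators [7]. Here every node may start on the limit cycle with the exact parameter. The followers create the damping themselves, and we determine when the leaders can undo it.

Section II introduces the model and the analysis tools. One follower is studied in Section III, and several followers in Section IV. Section V concludes, and the longer estimates are given in the Appendices.

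## II. Adaptation in Noisy Networks

### A. Graph Theory Preliminaries

Consider $n$ nodes with states $x_i\in\mathbb R^m$ on a strongly connected graph with weights $k_{ij}\ge0$ and Laplacian $L$. Matrices of size $n\times n$ act blockwise on $x=(x_1,\dots,x_n)$. The coupling force on node $i$ is

$$u_i=\kappa\sum_j k_{ij}(x_j-x_i)=-\kappa(Lx)_i ,\qquad \kappa\ge1 .$$

Let $\pi$ be the positive probability vector with $\pi^TL=0$. For an undirected graph $\pi_i=1/n$. Define

$$\bar x=\sum_i\pi_ix_i,\quad e_i=x_i-\bar x,\quad r_i=|x_i|^2,\quad E=\tfrac12\sum_i\pi_ir_i,\quad D=\sum_i\pi_i|e_i|^2 .$$

Since $\sum_i\pi_ix_i^Tu_i=-\frac\kappa2\sum_{i,j}\pi_ik_{ij}|x_i-x_j|^2$, we have

$$\sum_i\pi_iu_i=0,\qquad \sum_i\pi_ix_i^Tu_i\le-\lambda D, \tag{1}$$

where $\lambda/\kappa>0$ depends only on the graph.

Throughout, $c$ and $C$ denote positive constants which may change from line to line. They may depend on the graph and the model parameters, including $\sigma$, but not on $\kappa$ or the initial condition. For every node $i$,

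$$|\bar x|^2=2E-D,\qquad r_i\le CE,\qquad E\le C(r_i+D). \tag{2}$$

### B. Knowledge Leaders with Noise

The nodes are divided into a set $\mathcal L$ of $\ell\ge1$ leaders, containing node 1, and a set $\mathcal F$ of $N\ge1$ followers. Adding independent standard Brownian motions $B_i$ to the network of [1] gives

$$dx_i=\big(f(x_i)+W(x_i)\tilde a_i+u_i\big)dt+\sigma\,dB_i,\qquad \dot{\tilde a}_i=P_iW^T(x_i)u_i\quad(i\in\mathcal F). \tag{3}$$

Here $\tilde a_i$ is the parameter error, which is zero for the leaders, and $P_i>0$. For $\sigma=0$ and an undirected graph, it is shown in [1], [2] that bounded solutions synchronize if the Jacobian of $f$ is upper bounded and the coupling is strong. Moreover $\tilde a_i\to0$ under persistent excitation.

Our main object is the Hopf oscillator with adaptive growth rate. Thus $m=2$, $W(x)=x$, and

$$dx_i=\big((\mu+\tilde a_i-r_i)x_i+\omega Jx_i+u_i\big)dt+\sigma\,dB_i,\qquad \dot{\tilde a}_i=p\,x_i^Tu_i\quad(i\in\mathcal F), \tag{4}$$

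where $J$ is the rotation by a right angle. We always assume $\mu>0$, $\sigma>0$ and $0<p<2$, and take deterministic initial conditions. The nominal limit cycle is $r_i=\mu$.

Let $\pi_L$ and $\pi_F$ be the total weights of the leaders and of the followers. Define the load by

$$s=\sum_i\pi_i^2,\qquad \nu=\sigma^2\,\frac{\pi_F-s}{\pi_L}.$$

For an undirected graph this equals $\sigma^2(N-1)/\ell$.

### C. Stochastic Lyapunov Functions

We use stochastic Lyapunov functions as in [8]. For an Itô process $\Phi$, write $\mathcal A\Phi$ for its drift and $\Gamma(\Phi)$ for the rate of its quadratic variation. Write $t^\pm=\max(\pm t,0)$. The long-run mean of $\phi\ge0$ is

$$\langle\phi\rangle=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\,\phi(t)\,dt .$$

For each follower put $z_i=r_i/2-\tilde a_i/p$, a change of variable of the kind used in immersion and invariance [9]. The coupling force cancels. With $p'=1-p/2>0$,

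$$dz_i=\big((\mu-p'r_i-pz_i)r_i+\sigma^2\big)dt+\sigma x_i^TdB_i . \tag{5}$$

Let $z=(z_i)_{i\in\mathcal F}$, $g(t)=\log(1+e^{-t})$, $\chi(t)=-g'(t)=1/(1+e^t)$, and

$$G=\sum_{\mathcal F}\pi_ig(z_i),\qquad H=1+E+G,\qquad Y=\sum_{\mathcal F}\pi_i\big(pg(z_i)r_i+\sigma^2\chi(z_i)\big).$$

**Lemma 1.** *Solutions of (4) exist for all time, and the following hold.*

1. $\mathcal AG\le CE(1+E)-Y$.
2. *Let $\Phi(x,z)$ be $C^2$ and bounded below by a multiple of $-\log(2+|x|+|z|)$. If $\mathcal A\Phi\le\phi_1-\phi_2$ with $\phi_1,\phi_2\ge0$, then $\langle\phi_2\rangle\le\langle\phi_1\rangle$.*
3. *There is $\lambda_0$ such that, for $\lambda\ge\lambda_0$, we have $\langle H^j\rangle\le C_j$ for every $j\ge1$ and $\langle HD\rangle\le C/\lambda$.*

The proof is in Appendix A. Strong coupling therefore always synchronizes the nodes. The next identity determines the amplitude at which they synchronize.

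**Lemma 2.** *Let $S_0=\sum_{\mathcal F}\pi_iz_i-\frac12|\bar x|^2$ and $\gamma_i=\mu+\tilde a_i-r_i$. Then*

$$\mathcal AS_0=\sum_{\mathcal L}\pi_i(\nu-\mu r_i+r_i^2)+\sum_{i=1}^n\pi_i\gamma_i\,e_i^Tx_i .$$

**Proof:** By (5), $\mathcal Az_i=\gamma_ir_i+\sigma^2$. By (1), $\mathcal A(\frac12|\bar x|^2)=\sum_i\pi_i\gamma_i\bar x^Tx_i+\sigma^2s$. Substitute $\bar x^Tx_i=r_i-e_i^Tx_i$ and subtract. □

Thus, in a synchronized network, each leader must supply the mean power $\nu$ to keep the estimates from falling. The power it generates is $\mu r_i-r_i^2$, which vanishes at the origin and never exceeds $\mu^2/4$. These two facts correspond to our two thresholds.

## III. Networks with One Follower

Consider an undirected graph whose only follower is node $n$, so that $\nu=0$. We first need to know that its estimate does not escape.

**Lemma 3.** *For an undirected graph with one follower there is $\kappa_0$ such that $\langle|z_n|^j\rangle\le C_j$ for all $j\ge1$ and $\kappa\ge\kappa_0$.*

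The proof is in Appendix B.

**Theorem 1.** *Consider (4) on a connected undirected graph with one follower. For every $0<\sigma\le1$ there is $\kappa_0$ such that, for $\kappa\ge\kappa_0$ and every initial condition,*

$$\Big\langle\tilde a_n^2+\sum_i(r_i-\mu)^2\Big\rangle\le C_0\,\sigma^2 ,$$

*where $C_0$ depends only on $\mu$, $p$ and $n$.*

**Proof:** Put $r=|\bar x|^2$, $\rho=r-\mu$, $a=p(r/2-z_n)$ and $X=2a/p+\ell\rho$. We first evaluate drifts at points where $e=0$, with constants depending only on $\mu,p,n$. At such points $a=\tilde a_n$ and

$$\begin{aligned}
\mathcal A\rho&=2r(a/n-\rho)+2\sigma^2/n, &\Gamma(\rho)&=4\sigma^2r/n,\\
\mathcal Aa&=-(p\ell/n)(ra+\sigma^2), &\Gamma(a)&=p^2\sigma^2\ell r/n,\\
\mathcal AX&=-2\ell r\rho, &\Gamma(X)&=4\sigma^2\ell r .
\end{aligned}$$

Define $V=\frac{p}{8\ell}X^2+\frac n4\rho^2$, a positive definite quadratic form in $(a,\rho)$. The cross terms in its drift cancel, leaving

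$$\mathcal AV=-(n+p\ell/2)\,r\rho^2+\sigma^2\big((2+p/2)r-\mu\big),\qquad \Gamma(V)\le C\sigma^2rV .$$

Hence

$$\mathcal A(V^2)\le\sigma^2(CrV-2\mu V),\qquad \mathcal A(V+a^2)\le-c\,rV+C\sigma^2(1+\sqrt V).$$

For a large constant $K$, the function $\Phi=V^2/\sigma^2+K(V+a^2)\ge0$ therefore satisfies $\mathcal A\Phi\le-\mu V+C\sigma^2$. It follows that

$$\mathcal A\Phi+c\Big(\tilde a_n^2+\sum_i(r_i-\mu)^2\Big)\le C\sigma^2\qquad\text{when }e=0 . \tag{6}$$

Now $\Phi$ is a polynomial in $(\bar x,z_n)$, and the equations for these variables do not contain $\kappa$. The left side of (6) is thus a polynomial in $(\bar x,e,z_n)$ independent of $\kappa$. For general $e$, (6) holds with an additional term $C'\sqrt D\,(H+|z_n|)^j$ on the right, for some $j$ and some $C'$ depending also on $\sigma$. By Lemmas 1 and 3 and the Cauchy–Schwarz inequality, this term has long-run mean $O(\kappa^{-1/2})$. Apply Lemma 1(2) and take $\kappa$ large. □

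## IV. Networks with Several Followers

### A. Basic Results

Assume now that $\nu>0$. For $M\ge1$ let $R=(M^2+|z|^2)^{1/2}$. From (5), and $r_i\ge cE-D$,

$$\mathcal A\log R\ \le\ C\frac{1+E^2}{R}-p\sum_{\mathcal F}\frac{z_i^2r_i}{R^2}\ \le\ C\frac{1+E^2}{R}-cE\frac{|z|^2}{R^2}+CD, \tag{7}$$

with constants independent of $M$. So the amplitude is small if $R$ is large most of the time. The following lemma provides this.

**Lemma 4.** *If $\nu>0$, there are $M\ge1$ and a $C^2$ function $\Theta(x,z)\le C\log(1+|z|)$, both independent of $\kappa$, such that*

$$\mathcal A\Theta\ge c\,\frac{1+E^2}{R}-CHD-C\sqrt{DE}.$$

The proof is in Appendix C.

**Theorem 2.** *Consider (4) on a strongly connected graph with $\nu>0$, for instance a connected undirected graph with at least two followers. There is $\kappa_0$ such that, for $\kappa\ge\kappa_0$ and every initial condition,*

$$\frac c\kappa\ \le\ \Big\langle\sum_i|x_i|^2\Big\rangle\ \le\ \frac C\kappa .$$

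**Proof:** With $M$ fixed by Lemma 4, we have $E|z|^2/R^2\ge E-CE/R$. For a large constant $K$, (7) then gives

$$\mathcal A(\log R-K\Theta)\le-cE+CHD+C\sqrt{DE}\le-\tfrac c2E+CHD .$$

By Lemma 1, $\langle E\rangle\le C\langle HD\rangle\le C/\lambda$. For the lower bound,

$$\mathcal A\log(1+r_1)=\frac{2(\mu r_1-r_1^2+x_1^Tu_1)}{1+r_1}+\frac{2\sigma^2}{(1+r_1)^2}\ge2\sigma^2-C\kappa E .$$

Apply Lemma 1(2) to $-\log(1+r_1)$. □

*Remarks:*

- On an undirected graph, two followers stop any number of leaders, for any $\sigma>0$. The coupling strength required depends on $\sigma$ and on the graph.
- The upper bound $C/\lambda$ uses only property (1) of the coupling. It therefore holds for the symmetric positive definite matrix gains of [1]. It also holds for locally Lipschitz nonlinear or switching couplings that satisfy (1) with a fixed $\pi$.
- In the deterministic setting, [1] and [2] suggest excluding collapse to the origin by checking that the origin is unstable. With noise, instability of the nominal oscillator at the origin does not suffice.

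### B. The Strong Coupling Limit

To find how long the oscillation lasts, we let $\kappa\to\infty$. This step applies to the general network (3). Write $\bar B=\sum_i\pi_iB_i$, and let $\operatorname{div}W$ be the vector of divergences of the columns of $W$. Consider the Itô system

$$\begin{aligned}
dy&=(f+W\bar a)\,dt+\sigma\,d\bar B,\qquad \bar a=\sum_{\mathcal F}\pi_ia_i,\\
P_i^{-1}da_i&=\Big(W^TW(\bar a-a_i)-\frac{\sigma^2}{2}(1-s)\operatorname{div}W\Big)dt+\sigma W^T(d\bar B-dB_i),\quad i\in\mathcal F,
\end{aligned} \tag{8}$$

with $f$ and $W$ evaluated at $y$. The first line is the usual averaged dynamics of a strongly coupled network [10]. The divergence term is induced by the noise.

**Theorem 3.** *Let $f$ and $W$ be smooth, let the graph be strongly connected, and let $x_i(0)=y(0)$ and $\tilde a_i(0)=a_i(0)$. On the event that the solution of (8) exists on $[0,T]$,*

$$\sup_{t\le T}\Big(\max_i|x_i-y|+\max_{i\in\mathcal F}|\tilde a_i-a_i|\Big)\to0\quad\text{in probability as }\kappa\to\infty .$$

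The proof is in Appendix D.

### C. Leader Capacity

For Hopf oscillators, the squared amplitude $r=|y|^2$ and the mean growth rate $b=\mu+\bar a$ in (8) satisfy

$$\begin{aligned}
\mathcal Ar&=2r(b-r)+2\sigma^2s, &\Gamma(r)&\le4\sigma^2r,\\
\mathcal Ab&=p\pi_L\big(r(\mu-b)-\nu'\big), &\Gamma(b)&\le2p^2\pi_L^2\sigma^2r,
\end{aligned} \tag{9}$$

where $\nu'=\nu+\sigma^2s=\sigma^2\pi_F(1-s)/\pi_L\ge0$. We use a standard exponential estimate.

**Lemma 5.** *Let $\xi$ be an Itô process with $\xi(0)\le0$, and let $M,\eta>0$ and $0<\vartheta\le1$. Suppose that, before a stopping time $\tau$, we have $\mathcal A\xi\le M\vartheta$ and $\Gamma(\xi)\le M\vartheta\sigma^2$, and that $\mathcal A\xi\le-\eta\vartheta$ whenever $\xi\ge0$. Then $\xi$ reaches $\eta$ by time $T\wedge\tau$ with probability at most $(1+CT/\sigma^2)e^{-c/\sigma^2}$, where $c,C$ depend only on $M,\eta$.*

**Proof:** For $\gamma=2\eta/(M\sigma^2)$, the drift of $e^{\gamma\xi}$ is nonpositive where $\xi\ge0$, and at most $\gamma(M+\eta)$ elsewhere. Use optional stopping and Markov's inequality. □

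**Theorem 4.** *For $0<\delta<1$ there are $c,C,\sigma_0>0$, depending only on $\mu,p,\delta$, with the following property. Consider (4) on any strongly connected graph, with $\sigma\le\sigma_0$. Start all nodes at one point of the limit cycle with $\tilde a_i=0$, and put $T=e^{c/\sigma^2}$. For all sufficiently large $\kappa$, with probability at least $1-e^{-c/\sigma^2}$:*

*(a) if $\nu\le(1-\delta)\mu^2/4$, then $|x_i(t)|^2>\mu/2$ for all $i$ and $0\le t\le T$;*

*(b) if $\nu\ge(1+\delta)\mu^2/4$, then $|x_i(t)|^2<\delta$ for all $i$ and $C/\pi_L\le t\le T$.*

**Proof:** By Theorem 3 it suffices to prove these strict inequalities for $r$, with half the stated failure probability. While $r$ is bounded, the $a_i$ solve linear equations with bounded coefficients, so (8) cannot explode. All constants below depend only on $\mu,p,\delta$.

(a) For small $\sigma$ we have $0\le\nu'\le(1-\delta/2)\mu^2/4$. Put $d=\delta\mu/24$, and let $\tau$ be the exit time from the rectangle

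$$\mu/2<r<\mu+4d,\qquad \mu/2+2d<b<\mu+2d .$$

Within distance $d$ of each side, the drift (9) points inward:

- if $r\le\mu/2+d$, then $\mathcal Ar\ge\mu d$;
- if $r\ge\mu+3d$, then $\mathcal Ar\le-\mu d$ for small $\sigma$;
- if $b\le\mu/2+3d$, then $\mathcal Ab\ge p\pi_L\delta\mu^2/16$;
- if $b\ge\mu+d$, then $\mathcal Ab\le-p\pi_L\mu d/2$.

The initial point $(\mu,\mu)$ lies in none of these strips. Apply Lemma 5 to each, with $\vartheta=1$ for $r$ and $\vartheta=\pi_L$ for $b$. This gives $\mathbb P(\tau\le T)\le4(1+CT/\sigma^2)e^{-c_1/\sigma^2}$ for some $c_1>0$. Choose $c\le c_1/3$ and $\sigma_0$ small.

(b) Let $\zeta=(\mu-b)/(p\pi_L)-r/2$. By (9),

$$\mathcal A\zeta=\nu-\mu r+r^2\ge c_2(1+r),\qquad \Gamma(\zeta)\le C\sigma^2r .$$

Thus $\exp(-c_3(\zeta-c_2t)/\sigma^2)$ is a local supermartingale for small $c_3>0$. Outside an event of probability at most $e^{-c_3/\sigma^2}$, we have $\zeta>c_2t-\mu/2-1$ at all times, and hence

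$$b(t)<\mu+p\pi_L(\mu/2+1-c_2t). \tag{10}$$

Under (10), $b\le C_1:=\mu+p(\mu/2+1)$ always, and $b\le0$ after a time $t_0=C/\pi_L$.

Let $\varphi(t)$ equal $C_1+1$ until $t_0$, then decrease with slope $-\delta^2/8$ to $\delta/2$, and then stay constant. Put $\xi=r-\varphi(t)$, and stop when (10) fails or $\xi=\delta/4$. For small $\sigma$, (9) gives $\mathcal A\xi\le-\delta^2/4$ whenever $\xi\ge0$. By Lemma 5, $r<\varphi+\delta/4$ on $[0,T]$, with a failure probability of the same form as in (a). Finally $\varphi=\delta/2$ after time $t_0+C$, and $\pi_L\le1$. □

*Remarks:*

- On an undirected graph the threshold is $N\sim\ell\mu^2/(4\sigma^2)$ as $\sigma\to0$. At any fixed load above it, the collapse takes time $O(\sigma^{-2})$, since $1/\pi_L\le2+\nu/\sigma^2$. The transition is abrupt: below the threshold, more than half of the squared amplitude is retained.

- A finite capacity is not special to Hopf oscillators. Suppose $Wq=\nabla h$ for a constant vector $q$ and a function $h\ge0$. In (8), Itô's formula gives
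$$d\Big(-\sum_{\mathcal F}\pi_iq^TP_i^{-1}a_i-\pi_Lh(y)\Big)=\pi_L\Big(\frac\nu2\Delta h-f^T\nabla h\Big)dt-\sigma\nabla h^T\sum_{\mathcal L}\pi_i\,dB_i .$$
If $\frac\nu2\Delta h-f^T\nabla h\ge c(1+|\nabla h|^2)$, the supermartingale argument in (b) shows that the estimates diverge almost surely along global solutions. When a growth rate is among the adapted parameters, take $h=|x|^2/2$. The criterion then covers every $f$ with $x^Tf\le C-c|x|^2$, as soon as $m\nu/2>\max_x x^Tf(x)$.

- If $\sigma$ and $s$ are known, the followers can use the bias-compensated law $\dot{\tilde a}_i=p\big(x_i^Tu_i+\sigma^2(1-s)\big)$. The proof of Theorem 3 is unchanged, and $\nu'$ becomes zero in (9). Conclusion (a) then holds for any number of followers.

### D. Knowledge and Power

Wang and Slotine distinguish knowledge leaders from *power leaders*, which drive the network without being driven by it. The weight $\pi_L$ measures how much power the knowledge leaders hold, and Theorem 4 shows how much they need.

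**Example.** Take an undirected graph with one leader, and multiply the force acting on the leader by $\epsilon\in(0,1]$. The limit $\epsilon\to0$ is a power leader. Then $\pi$ is proportional to $(1,\epsilon,\dots,\epsilon)$, and

$$\nu=\sigma^2\Big(\epsilon N-\frac{1+\epsilon^2N}{1+\epsilon N}\Big).$$

The fraction lies in $(0,1]$, so the threshold is $N\sim\mu^2/(4\epsilon\sigma^2)$. A leader that listens half as much can sustain twice as many followers. □

## V. Concluding Remarks

Noise limits the number of followers that knowledge leaders can teach. For the strongly coupled Hopf network (4) on an undirected graph, that number is one in the long run, and asymptotically $\ell\mu^2/(4\sigma^2)$ over exponentially long times. We have not quantified the coupling strength these results require. The long-run behavior of directed networks with $\nu\le0$, and the exact capacity for other oscillators such as FitzHugh–Nagumo neurons, remain open.

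## VI. Appendices

### A. Proof of Lemma 1

Write $\chi=\chi(z_i)$. By (5),

$$\mathcal Ag(z_i)=-\chi\big((\mu-p'r_i-pz_i)r_i+\sigma^2\big)+\tfrac{\sigma^2}2\chi(1-\chi)r_i .$$

The quantity $g(t)+t\chi(t)$ is the binary entropy of $\chi(t)$, so $t\chi(t)\le\log2-g(t)$. This proves part 1.

Let $Z=\sum_{\mathcal F}\pi_ig(-z_i)$. Maximizing over $r_i$ and using $p'>0$,

$$\mathcal Ag(-z_i)=(1-\chi)\Big(\big(\mu+\tfrac{\sigma^2}2\chi-pz_i-p'r_i\big)r_i+\sigma^2\Big)\le C(1-\chi)\big(1+(z_i^-)^2\big)\le C .$$

Thus $\mathcal AZ\le C$. Since $G=Z-\sum_{\mathcal F}\pi_iz_i$, (1) gives

$$\mathcal AH=\sum_i\pi_ix_i^Tu_i+\sum_{\mathcal L}\pi_i(\mu r_i-r_i^2+\sigma^2)+\mathcal AZ\le C-\lambda D-cr_1^2 . \tag{11}$$

The function $H+Z\ge c(|x|^2+|z|)$ has drift at most $C$. So solutions are global, and the expectation of $H+Z$ at any stopping time bounded by $T$ is $O(1+T)$.

For part 2, apply Itô's formula to $\Phi$ up to time $T$, stopped on leaving a large ball. By Jensen's inequality the terminal expectation is at least $-O(\log T)$, uniformly in the ball. Let the ball grow and divide by $T$.

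For part 3, let $\hat H=H-\log(1+E)$. Then $H/2\le\hat H\le H$, and $\Gamma(E),\Gamma(H),\Gamma(\hat H)\le CE$. By part 1 and (11),

$$(1+E)\mathcal A\hat H=E\,\mathcal AH+\mathcal AG+\frac{\Gamma(E)}{2(1+E)}\le E(C+CE-\lambda D-cr_1^2)-Y .$$

Since $E\le C(r_1+D)$, for large $\lambda$ this yields

$$(1+E)\mathcal A\hat H\le C_1E-E^2-\tfrac\lambda2ED-Y . \tag{12}$$

If $E$ is large, the right side is at most $-E^2/2$.

Suppose instead that $G$ is large, and choose a follower with $g(z_i)\ge G$. By (2), $C_1E\le C_2(r_i+D)$. For large $G$ we have $Y\ge C_2r_i+\pi_i\sigma^2/2$. Also $C_2D-\frac\lambda2ED\le C_2D-\frac\lambda4D^2\le C_2^2/\lambda$. For large $\lambda$, the right side of (12) is therefore at most $-E^2-c$.

Hence $\mathcal A\hat H\le-c(1+E)$ when $H$ is large, and $\mathcal A\hat H\le C$ everywhere. It follows that

$$\mathcal A(\hat H^{j+1})\le(j+1)\hat H^j\big(\mathcal A\hat H+CjE/\hat H\big)\le C_j-c_jH^j ,$$

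which bounds $\langle H^j\rangle$ by part 2. Finally (11) gives $\mathcal A(H^2)\le CH-2\lambda HD$, which bounds $\langle HD\rangle$. □

### B. Proof of Lemma 3

Write $z=z_n$, $\tilde a=\tilde a_n$ and $\alpha=pz/\kappa$. Let $v$ be the $n$th coordinate vector of $\mathbb R^n$, and $L_\alpha=L+\alpha vv^T$. The drift of $x$ is

$$-\kappa L_\alpha x+\mu x+\omega Jx+O(|x|^3).$$

We correct the Lyapunov function of [1] by quadratic forms depending on $\alpha$. A subscript $s$ denotes the symmetric part of a matrix.

*Step 1: two matrix equations.* For $\alpha>0$, $L_\alpha$ is positive definite and $L_\alpha^{-1}v=\mathbf 1/\alpha$. The resolvent identity gives $L_\alpha^{-1}-L_1^{-1}=(1/\alpha-1)\mathbf 1\mathbf 1^T$. Hence $\operatorname{tr}L_\alpha^{-1}=n/\alpha+t_*$ for a constant $t_*$. This constant is positive, because $(L_\alpha^{-1})_{11}\ge1/L_{11}$ for all $\alpha>0$.

Let $\mathcal T_\alpha Q=(QL_\alpha)_s$, and define symmetric matrices $Q_0,Q_1$ by

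$$\mathcal T_\alpha Q_0=(1+\alpha)(vv^TL)_s,\qquad \mathcal T_\alpha Q_1=Q_0+\beta I,\qquad \beta=\frac{(n-1)(1+\alpha)}{n+\alpha t_*}. \tag{13}$$

Note that $c\le\beta\le C$. Multiplying by powers of $L_\alpha^{-1}$ and taking traces,

$$\operatorname{tr}Q_0=(1+\alpha)v^TLL_\alpha^{-1}v=0,$$

$$\operatorname{tr}(Q_0L_\alpha^{-1})=(1+\alpha)v^TLL_\alpha^{-2}v=-(1+\alpha)(n-1)/\alpha .$$

The choice of $\beta$ then gives $\operatorname{tr}Q_1=0$.

Both matrices are bounded on $(0,\infty)$. For $\alpha\le1$, this holds because $\mathcal T_\alpha$ is injective on traceless symmetric matrices throughout $[0,1]$; the kernel of $\mathcal T_0$ is spanned by $\mathbf 1\mathbf 1^T$. For $\alpha\ge1$, $\mathcal T_\alpha^{-1}$ is uniformly bounded, and $\mathcal T_\alpha(Q_0-L)=(vv^TL)_s-L^2$.

Being bounded rational functions, $Q_0$ and $Q_1$ are smooth at $0$ and satisfy $(1+\alpha)|Q_k'|+|Q_k''|\le C$. Extend them to $\alpha<0$ as traceless symmetric $C^2$ functions, constant for $\alpha\le-1$, and set $\beta=\beta(0)$ for $\alpha<0$. Then (13) holds on the whole line up to an error $O(\alpha^-)$.

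*Step 2: the drift.* Put $Q=Q_0+\mu Q_1/\kappa$ and

$$\Xi_0=-\frac{\tilde a}p+\frac{\tilde a^2}{2p\kappa}+\frac12x^TQ(\alpha)x .$$

The first two terms have time derivative $\kappa(1+\alpha)x^Tvv^TLx+O(E^2)$. In the third term the rotation contributes nothing, and the Itô term $\sigma^2\operatorname{tr}Q$ vanishes. With $\alpha$ held fixed, (13) shows that its drift is

$$-\kappa(1+\alpha)x^Tvv^TLx-\mu\beta|x|^2+O(E/\kappa+E^2+z^-E).$$

The variation of $\alpha$ adds

$$\tfrac12x^TQ'x\,\mathcal A\alpha+\tfrac14x^TQ''x\,\Gamma(\alpha)+\tfrac{p\sigma^2}{\kappa}x_n^T(Q'x)_n .$$

This is $O(E/\kappa+E^2+E^3/\kappa)$, by (5) and the boundedness of $\alpha Q'$. For large $\kappa$ we obtain

$$\mathcal A\Xi_0\le-cE+C(E^2+E^3/\kappa+z^-E).$$

*Step 3: moments.* For $z\ge0$ we have $\kappa L_\alpha\ge\min(\kappa,pz)L_1$. Together with $p'>0$, this gives

$$\mathcal A(E^2)\le CE+C(1+z^-)E^2-c\min(\kappa,z^+)E^2-cE^3 .$$

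By (5), $\mathcal A\log(1+z^2)\ge\sigma^2/z-C(E+E^2)$ for $z\ge1$. Let

$$\Xi=\Xi_0+\epsilon E^2-\eta\log(1+z^2),$$

choosing first $\epsilon>0$ and then $\eta>0$ small. Then $\Gamma(\Xi)\le C(E+E^3)$. For suitable $z_*$ and $\kappa_0$,

$$\mathcal A\Xi\le-c(E+E^3+1/z),\qquad \Xi\ge z/2\qquad(z\ge z_*,\ \kappa\ge\kappa_0).$$

Fix $j\ge3$. For $z$ above a level depending on $j$, these bounds give $\mathcal A\big((\Xi^+)^j\big)\le-cz^{j-2}$. Below that level $|z|\le CH$, so $\Xi$, $\mathcal A\Xi$ and $\Gamma(\Xi)$ are all at most $CH^3$. Thus, everywhere,

$$\mathcal A\big((\Xi^+)^j\big)\le CH^{3j}-c(z^+)^{j-2}.$$

Lemma 1 now bounds every moment of $z^+$. It also bounds those of $z^-\le CH$. □

### C. Proof of Lemma 4

We have $|\gamma_i|\le C(1+E+|z|)$, $r_1^2\ge cE^2-D^2$ and $D^2\le2HD$. Since $\nu>0$, Lemma 2 gives

$$\mathcal AS_0\ge c(1+E^2)-C_1E-CHD-C\sqrt{DE}\,(1+E+|z|). \tag{14}$$

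We modify $S_0$ in three steps.

*Step 1.* Let $S_1=S_0-K\log R$. Choose $K$ so that the negative term in (7) cancels $C_1E$ when $|z|\ge M$. Then choose $M$ so large that two further terms are absorbed in $c(1+E^2)$: the term $KC(1+E^2)/R$ everywhere, and the term $C_1E$ when $E\ge M$. Then $S_1$ satisfies (14) with $C_1E$ replaced by $C_1E\,\mathbf 1_{\mathcal C}$, where

$$\mathcal C=\{|z|\le M,\ E\le M\}.$$

*Step 2.* Let $S=S_1-\epsilon G$. By Lemma 1(1), a small $\epsilon>0$ adds $\epsilon Y$ to the lower bound, at the cost of reducing $c$. Since $z_i^-\le g(z_i)$,

$$\sum_{\mathcal F}\pi_i|z_i|\le S+K\log R+E+(2+\epsilon)G .$$

The logarithm can be absorbed on the left, so $|z|\le C(H+S^+)$. Also $S\le|z|$.

For any $\eta>0$ we have $H\sqrt{DE}\le\eta EH+HD/\eta$. By (2), $EH\le C(1+E^2+Y+HD)$. Taking $\eta$ small gives

$$\mathcal AS\ge c(1+E^2)-C_1E\,\mathbf 1_{\mathcal C}-CHD-C\sqrt{DE}\,S^+ . \tag{15}$$

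The leader's noise $B_1$ enters $S$ only through $-\frac12|\bar x|^2$. Therefore

$$\sigma^2\pi_1^2(2E-D)\le\Gamma(S)\le CE . \tag{16}$$

*Step 3.* On the compact set $\mathcal C$, $S$ lies in a bounded interval $I$. Given $\gamma,\eta>0$, choose $\psi>0$ whose logarithmic derivative $\psi'/\psi$ is continuous and

- equals $0$ near $-\infty$, $\gamma$ on $I$, and $-1/t$ for large $t$;
- is everywhere at least $-\eta$.

Then $\psi(t)$ is comparable to $1/(1+t^+)$. Put $\Theta=\int_0^S\psi(t)\,dt$, so that $\Theta\le C\log(1+|z|)$ and

$$\mathcal A\Theta=\psi(S)\mathcal AS+\tfrac12\psi'(S)\Gamma(S).$$

On $\mathcal C$, for large $\gamma$, the lower bound in (16) cancels the term $C_1E$ in (15), at a cost $CD$. Off $\mathcal C$, for small $\eta$, the upper bound in (16) lets the Itô term be absorbed in $c\psi(S)(1+E^2)$. Finally, $\psi(S)$ and $S^+\psi(S)$ are bounded, and $\psi(S)\ge c/R$. □

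### D. Proof of Theorem 3

We identify the noise-induced drift through a Lyapunov matrix equation, as is done for the small-mass limit in [11].

By localization we may take $f$ and $W$ compactly supported. We may also replace $\tilde a_i$ in the state equation by a bounded Lipschitz cutoff, with the same cutoff in (8). The uncoupled drifts $F_i$ are then bounded and Lipschitz. With $\Pi=I-\mathbf 1\pi^T$,

$$de=(-\kappa Le+\Pi F)dt+\sigma\Pi\,dB,\qquad e(0)=0 .$$

The eigenvalues of $L$ on the range of $\Pi$ have positive real parts. Variation of constants gives $\mathbb E|e(t)|^j\le C_j\kappa^{-j/2}$. Splitting $[0,T]$ into intervals of length $1/\kappa$ then gives $\mathbb E\sup_{t\le T}|e|^4=O(1/\kappa)$.

Write $\simeq$ for equality up to a process whose supremum on $[0,T]$ tends to zero in $L^2$. With $\bar F=\sum_i\pi_iF_i$,

$$u_i\,dt=de_i+(\bar F-F_i)dt+\sigma(d\bar B-dB_i). \tag{17}$$

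Let $w$ be a column of $W$, with Jacobian $w'$. Then

$$\int w(x_i)^Tde_i\simeq\int w(\bar x)^Tde_i+\int\big(w'(\bar x)e_i\big)^Tde_i , \tag{18}$$

because the Taylor remainder has drift $O(\kappa|e|^3+|e|^2)$ and noise coefficient $O(|e|^2)$. Integrate the first term by parts. Only the covariation of $\bar x$ and $e_i$ survives, and it gives $-\sigma^2(\pi_i-s)\int\operatorname{div}w\,dt$.

For the second term, let $e^k\in\mathbb R^n$ collect the $k$th components of $e_1,\dots,e_n$. For a smooth compactly supported $\phi$, put $X_{kl}=\kappa\int\phi(\bar x)\,e^k(e^l)^Tdt$. Itô's formula for $\phi(\bar x)e^k(e^l)^T$ gives

$$LX_{kl}+X_{kl}L^T\simeq\delta_{kl}\,\sigma^2\,\Pi\Pi^T\int\phi\,dt .$$

The map $X\mapsto LX+XL^T$ is invertible on matrices with $X=\Pi X\Pi^T$, so $X_{kl}\simeq0$ for $k\ne l$. For $k=l$, the matrix $X_{kk}$ is symmetric and we read off the $i$th diagonal entry. In both cases

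$$\int\phi\,e_i^l\,de_i^k\simeq-(LX_{kl})_{ii}\simeq-\delta_{kl}\frac{\sigma^2}2(1-2\pi_i+s)\int\phi\,dt .$$

Take $\phi=\partial_lw_k$, sum over $k,l$, and add the first term of (18):

$$\int w(x_i)^Tde_i\simeq-\frac{\sigma^2}2(1-s)\int\operatorname{div}w(\bar x)\,dt .$$

Inserting (17) in the adaptive law, we see that $(\bar x,\tilde a)$ satisfies the integral form of (8) up to $\simeq$. The coefficients are Lipschitz, so the inequalities of Doob and Gronwall complete the proof. □
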